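# A Short Convergence Proof for the Generalised CRI Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular matrix $W+iT$ with real symmetric positive semidefinite $W$ and $T$, Huang and Chen showed that the generalised CRI iteration converges whenever its two positive parameters exceed explicit thresholds. A short proof of this theorem is given, which uses no simultaneous diagonalisation, differentiation or case analysis. One further inequality shows that only the smaller parameter has to meet its threshold.

**AMS subject classifications:** 65F10, 15A18

**Key words:** Complex symmetric matrix, GCRI iteration, spectral radius, convergence.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices, both possibly singular, and let $b\in\mathbb C^n$. This note concerns the linear system

$$
Ax=b,\qquad A=W+iT,\qquad i=\sqrt{-1}, \tag{1.1}
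$$

where $A$ is nonsingular. These assumptions are in force throughout. Complex symmetric systems occur, for example, in optical tomography [1] and structural dynamics [5].

Many iterations for (1.1) solve only subsystems with real positive definite matrices. Starting from the Hermitian and skew-Hermitian splitting [4], Bai et al. obtained the MHSS method [2] and its preconditioned version [3]. Hezari et al. [6] introduced scale-splitting, which was extended to two steps by Salkuyeh [8] and to two parameters by Salkuyeh and Siahkolaei [9]. Wang et al. [10] proposed the combination method of real and imaginary parts (CRI) and proved its convergence for every positive value of its parameter. Huang and Chen [7] then gave each half-step its own parameter.

**GCRI Iteration Method.** Fix $\alpha,\beta>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, solve

$$
\begin{aligned}
(\alpha T+W)x^{(k+1/2)}&=(\alpha-i)Tx^{(k)}+b,\\
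(\beta W+T)x^{(k+1)}&=(\beta+i)Wx^{(k+1/2)}-ib.
\end{aligned} \tag{1.2}
$$

The choice $\alpha=\beta$ gives the CRI method.

The main theorem of [7] guarantees convergence of (1.2) when $\alpha$ and $\beta$ exceed certain thresholds. Its proof, the only one we know of, diagonalises $W$ and $T$ simultaneously by a lemma from [10] and bounds the spectral radius by a product of two maxima. These are estimated by splitting the spectrum at $1/2$ and differentiating an auxiliary function. The endpoints of the spectrum are left to a separate remark.

Here the same theorem is proved by one cancellation and one completed square. The cancellation shows that the iteration matrix is a rational function of $(W+T)^{-1}W$. The completed square shows that the hypotheses make both factors of each nonzero eigenvalue smaller than one in modulus.

Several ingredients have precedents. The splitting of an eigenvalue into two factors is taken from [7], and normalisation by $W+T$ underlies the lemma of [10]. For positive definite $W$, the scale-splitting iterations are analysed in [8, 9] through rational functions of $W^{-1/2}TW^{-1/2}$. Thresholds of the form $\frac12(t-1/t)$ appear for one of those iterations in [9, Theorem 3].

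We write $\rho(B)$ for the spectral radius of a square matrix $B$, and $v^H$ for the conjugate transpose of a vector $v$. Two textbook facts are used. First, $B^k\to0$ if and only if $\rho(B)<1$. Second, if a rational function $r$ has no pole at an eigenvalue of $B$, then the eigenvalues of $r(B)$ are the values of $r$ at the eigenvalues of $B$.

Section 2 introduces the matrices involved. Section 3 contains the proof and two by-products, Section 4 gives examples, and Section 5 concludes.

## 2. The Generalised CRI Method

The matrices $\alpha T+W$, $\beta W+T$ and $W+T$ are positive definite. Indeed, if the quadratic form of one of them vanishes at $v$, then semidefiniteness gives $Wv=Tv=0$, so that $Av=0$ and $v=0$.

Hence (1.2) is well defined. The solution of (1.1) satisfies both of its equations, so each full step multiplies the error by

$$
\mathcal T(\alpha,\beta)=(\alpha-i)(\beta+i)\,(\beta W+T)^{-1}W\,(\alpha T+W)^{-1}T. \tag{2.1}
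$$

Convergence for every initial vector is therefore equivalent to $\rho(\mathcal T(\alpha,\beta))<1$.

Set

$$
K=(W+T)^{-1}W.
$$

The eigenvalues of $K$ lie in $[0,1]$, since $Kv=\lambda v$ with $v\neq0$ gives $\lambda=v^HWv/(v^HWv+v^HTv)$.

**Remark 2.1.** The theorem in [7] is phrased in terms of the diagonal entries of $\Lambda$ in a representation $W=P^T\Lambda P$, $T=P^T(I-\Lambda)P$, with $P$ nonsingular and $\Lambda$ diagonal. Any such representation gives $K=P^{-1}\Lambda P$, so those entries are the eigenvalues of $K$. Thus Theorem 3.1 below is exactly the theorem of [7]. The representation plays no part in the proof.

## 3. Convergence of GCRI Method

**Theorem 3.1** (Huang and Chen [7, Theorem 3.1]). *Let $A=W+iT$ be nonsingular, with $W,T\in\mathbb R^{n\times n}$ symmetric positive semidefinite. Denote by $\lambda_{\min}$ the smallest eigenvalue of $K$ other than $0$, and by $\lambda_{\max}$ the largest one other than $1$. If $\alpha,\beta>0$ and*

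$$
\alpha>\alpha_0:=\frac{1-2\lambda_{\min}}{2\lambda_{\min}(1-\lambda_{\min})},\qquad
\beta>\beta_0:=\frac{2\lambda_{\max}-1}{2\lambda_{\max}(1-\lambda_{\max})}, \tag{3.1}
$$

*then the iteration (1.2) converges to the solution of (1.1) for every initial vector.*

**Proof.** Substitute $W=(W+T)K$ and $T=(W+T)(I-K)$ into (2.1). The factors $W+T$ cancel and leave $\mathcal T(\alpha,\beta)=r(K)$, where

$$
r(\lambda)=\frac{(\alpha-i)(1-\lambda)}{\alpha(1-\lambda)+\lambda}\cdot\frac{(\beta+i)\lambda}{\beta\lambda+1-\lambda}
$$

has no pole in $[0,1]$ and vanishes at $0$ and $1$. Every nonzero eigenvalue of $\mathcal T(\alpha,\beta)$ therefore has the form

$$
r(\lambda)=\frac{\alpha-i}{\alpha+t}\cdot\frac{\beta+i}{\beta+1/t},\qquad t=\frac{\lambda}{1-\lambda}, \tag{3.2}
$$

with $0<\lambda_{\min}\le\lambda\le\lambda_{\max}<1$. Since $t$ increases with $\lambda$, so does $t-1/t=(2\lambda-1)/(\lambda(1-\lambda))$. Hence (3.1) gives $-2\alpha<t-1/t<2\beta$, and consequently

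$$
\begin{aligned}
(\alpha+t)^2&=\alpha^2+t\,(2\alpha+t)>\alpha^2+1,\\
(\beta+1/t)^2&=\beta^2+(2\beta+1/t)/t>\beta^2+1.
\end{aligned} \tag{3.3}
$$

Both factors in (3.2) thus have modulus less than one, and $\rho(\mathcal T(\alpha,\beta))<1$. $\square$

**Remark 3.1.** If $K$ has no eigenvalue in $(0,1)$, the thresholds (3.1) are undefined. The first two sentences of the proof then give $\rho(\mathcal T(\alpha,\beta))=0$ for all $\alpha,\beta>0$. For the rest of this section we assume that $K$ has an eigenvalue in $(0,1)$.

**Remark 3.2.** The proof also closes a small gap in [7]. At $\lambda=0$ the first factor of $r$ has modulus $\sqrt{1+\alpha^2}/\alpha>1$, and the second factor behaves likewise at $\lambda=1$. The separate estimates in [7] therefore fail when $W$ or $T$ is singular. Remark 3.1 of [7] treats this situation by asserting that the spectral radius is zero, which need not be true, as Example 4.1 shows. Above, only nonzero eigenvalues are estimated, so the endpoints never enter.

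The proof of the main theorem is complete. We add two consequences of (3.2). The first recovers the parameters recommended in [7], again without calculus. Let $t_{\min}$ and $t_{\max}$ be the values of $t$ at $\lambda_{\min}$ and $\lambda_{\max}$.

**Corollary 3.1** (cf. Huang and Chen [7, Section 3]). *For all $\alpha,\beta>0$,*

$$
\rho(\mathcal T(\alpha,\beta))\le\sigma(\alpha,\beta):=\frac{\sqrt{\alpha^2+1}}{\alpha+t_{\min}}\cdot\frac{\sqrt{\beta^2+1}}{\beta+1/t_{\max}}.
$$

*The bound $\sigma$ has the unique minimiser*

$$
\alpha^*=\frac1{\lambda_{\min}}-1,\qquad \beta^*=\frac1{1-\lambda_{\max}}-1.
$$

**Proof.** The bound follows from (3.2) and $t_{\min}\le t\le t_{\max}$. For $s,u>0$, the Cauchy–Schwarz inequality gives $s+u\le\sqrt{s^2+1}\sqrt{1+u^2}$, with equality exactly when $su=1$. The two factors of $\sigma$ are therefore smallest precisely at $\alpha=1/t_{\min}=\alpha^*$ and $\beta=t_{\max}=\beta^*$. $\square$

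The second consequence is that one of the two conditions (3.1) can always be dropped.

**Theorem 3.2.** *Let $A$, $W$, $T$, $\alpha_0$ and $\beta_0$ be as in Theorem 3.1, and let $\alpha,\beta>0$. The iteration (1.2) converges for every initial vector under any one of the conditions*

$$
\text{(i) }\ \alpha=\beta,\qquad \text{(ii) }\ \alpha>\beta\ge\beta_0,\qquad \text{(iii) }\ \beta>\alpha\ge\alpha_0.
$$

**Proof.** Consider an eigenvalue (3.2). Under (ii) we have $t-1/t\le2\beta$, so $|\beta+i|\le\beta+1/t$ as in (3.3). Under (i) we have $\alpha-\beta=0$. In both situations, the triangle inequality $|\alpha-i|\le(\alpha-\beta)+|\beta-i|$ yields

$$
\begin{aligned}
|\alpha-i|\,|\beta+i|&\le(\alpha-\beta)|\beta+i|+\beta^2+1\\
&<(\alpha-\beta)(\beta+1/t)+(\beta+t)(\beta+1/t)\\
&=(\alpha+t)(\beta+1/t).
\end{aligned}
$$

Thus $|r(\lambda)|<1$. Condition (iii) is handled by the exchange $(\alpha,\beta,t)\mapsto(\beta,\alpha,1/t)$, which preserves the modulus of (3.2). $\square$

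Part (i) is the CRI convergence theorem of Wang et al. [10].

## 4. Examples

The values below are exact and follow from (2.1) or (3.2).

**Example 4.1.** Take $W=\operatorname{diag}(0,1,1)$ and $T=\operatorname{diag}(1,1,0)$. Then $K=\operatorname{diag}(0,1/2,1)$ and $\alpha_0=\beta_0=0$, while

$$
\rho(\mathcal T(\alpha,\beta))=\frac{\sqrt{\alpha^2+1}\,\sqrt{\beta^2+1}}{(\alpha+1)(\beta+1)}.
$$

This is less than one for all $\alpha,\beta>0$, in agreement with Theorem 3.1. It is never zero, although both $0$ and $1$ are eigenvalues of $K$.

**Example 4.2.** Take $W=\operatorname{diag}(1,2)$ and $T=\operatorname{diag}(10,1)$. Then $t\in\{1/10,\,2\}$, $\alpha_0=99/20$ and $\beta_0=3/4$. The pair $(\alpha,\beta)=(2,1)$ violates (3.1) but is covered by Theorem 3.2, and $\rho(\mathcal T(2,1))=\sqrt{10}/6<1$. On the other hand, $\rho(\mathcal T(18,1/2))=\sqrt{65}/8>1$, so the condition on the smaller parameter cannot be omitted.

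## 5. Conclusion

For nonsingular $W+iT$ with real symmetric positive semidefinite $W$ and $T$, the GCRI iteration matrix is a rational function of $(W+T)^{-1}W$. The convergence theorem of Huang and Chen then reduces to completing a square, including when $W$ and $T$ are both singular. The same formula gives their recommended parameters and shows that only the smaller parameter needs to be restricted.
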